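\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}

\title{A Short Competitive Analysis of\\ Delay-Aware Wireless Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-2cm}

\begin{abstract}
A relay between two opposite flows can save a transmission by holding a packet until it can be coded with a packet of the other flow. Let a transmission cost $C>1$, let a slot of delay cost one, and let the arrivals be arbitrary but fixed in advance. When only one flow may wait and the number of transmissions per slot is unlimited, Hsu obtained the randomized competitive ratio $1+1/((1+1/C)^{\lfloor C\rfloor}-1)$, which tends to $e/(e-1)$. We give a short proof of this theorem. The relay keeps as many packets as the largest arrival surplus over the last $k$ or fewer slots. Averaged over a random $k$, the cost telescopes to a single term, which is bounded by counting. The proof uses no linear program, no reduction to ski rental, and no description of an optimal schedule. The bound carries over to Hsu's own algorithm, and another distribution of $k$ gives $e/(e-1)$ for every $C$. When both flows may wait, we show separately that a first-in-first-out rule with a random timeout has ratio at most $1/\ln 2\approx1.44$ for the total transmission and delay cost, with or without a limit of one transmission per slot.
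\end{abstract}

\section{Introduction}

\textit{Wireless network coding} lets a relay serve two opposite flows with one broadcast. If the relay holds a packet from each flow, it sends their XOR, and each neighbor cancels the packet that it already knows. The two packets need not arrive together. A relay holding a lone packet must therefore choose between paying for delay and paying for an uncoded transmission.

With one packet in each flow, this choice is the \textit{ski-rental problem}, whose best randomized competitive ratio tends to $\frac{e}{e-1}$ as the purchase price grows \cite{kmmo}. With many packets the choices interact, since a coding partner taken by one packet is lost to the others. Hsu \cite{hsu} showed that the same limiting ratio is nevertheless achievable in arbitrary traffic, provided that only one flow may wait and that any number of transmissions fit in a slot.

That proof has several stages. It writes the offline problem as a linear program, proves that the program is exact, solves it online by the primal-dual method, and rounds the solution. When both flows arrive over time, exactness alone takes an induction with a long case analysis. This paper shows that the ratio can be obtained without any of these stages.

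\subsection{Contributions}

Our main contribution is a short proof of Hsu's bound (Theorem~\ref{thm:main}). It covers every real transmission cost $C>1$ and treats the one-sided and two-sided traffic of \cite{hsu} at once. As in \cite{hsu}, the bound holds even after the unavoidable cost of the flow that cannot wait is subtracted. We define numbers $0=H_0\le H_1\le\cdots$ directly from the arrivals and make two observations:
\begin{itemize}
\item a deterministic online algorithm $\pi_k$ costs exactly $H_k+C(H_{k+1}-H_k)$;
\item every schedule costs at least $H_k$ whenever $k\le C$.
\end{itemize}
A geometric average of the first expression telescopes to a multiple of $H_{\lfloor C\rfloor}$, and the theorem follows.

The remaining results are not needed for that proof. In the same setting, Corollary~\ref{cor:e} improves the ratio to $\frac{e}{e-1}$ for every $C$, and Corollary~\ref{cor:hsu} recovers the guarantee for the particular algorithm of \cite{hsu}. Section~\ref{sec:both} lets both flows wait. There, \cite{hsu} analyzes a transformed queueing system and leaves the ratio in the original system open. We prove that a different algorithm has ratio at most $1/\ln2<\frac{e}{e-1}$ for the total cost in the original system.

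\subsection{Related works}

The trade-off between coding and delay was studied for stochastic arrivals in \cite{wait}, and for adversarial arrivals in \cite{netcod,hsu} by the primal-dual method \cite{bn}.

The closest other work concerns data centers, where an idle server plays the role of a waiting packet. Lu and Chen \cite{luchen} assign each job to the most recently emptied server and let every server solve its own ski-rental problems, which gives the ratio $\frac{e}{e-1}$. To justify this reduction, they construct an offline optimum from four types of workload segments. A related decomposition splits the demand into unit layers \cite{tu}. Our $\pi_k$ can be read as last-in-first-out service with a timeout, so as a policy it is close to \cite{luchen} and to the delayed-off rule of \cite{gandhi}. Our contribution is the analysis, which works with queue lengths and never decomposes the instance.

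Several ingredients are classical. The relation between maximal partial sums and the queueing recursion goes back to Lindley and Loynes \cite{lindley,loynes}. The geometric and exponential weights are those of ski rental \cite{kmmo,bn}. Drawing one threshold for the whole input, and relating the costs of different thresholds, is the approach of Karlin, Kenyon, and Randall to TCP acknowledgment \cite{kkr}; see \cite{covering} for a recent analysis that also compares all thresholds with one deterministic lower bound. Section~\ref{sec:both} uses a special case of Glover's greedy matching rule \cite{glover}, which we prove again. A similar exchange argument gives a deterministic ratio of two for capacitated batching in \cite{capacitated}.

\section{System overview}

\subsection{Network model}

We use the model of \cite{hsu}. A relay has queues $Q_1$ and $Q_2$, both initially empty. Slot $t=1,2,\ldots$ starts with the arrival of $A_i(t)$ packets at $Q_i$, and the total number $N_i$ of these packets is finite. A transmission carries either one packet (\textit{uncoded}) or one packet from each queue (\textit{coded}). Each transmission costs $C>1$, and each packet still queued at the end of a slot costs one. The sum of these costs under a schedule $\pi$ is its \textit{total cost} $J(\pi)$.

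In the \textit{two-sided adversarial traffic} of \cite{hsu}, both arrival sequences are arbitrary, every packet of $Q_2$ must leave in its arrival slot, and the number of transmissions per slot is unlimited. The \textit{one-sided adversarial traffic} is the special case in which all packets of $Q_1$ arrive in slot~1 and $N_1\le C$.

\subsection{Problem formulation}

Consider the two-sided traffic. Write $a(t)=A_1(t)-A_2(t)$ and $[v]^+=\max\{v,0\}$. In slot $t$ the relay first codes as many pairs as it can. Of the packets left in $Q_1$, it sends $y(t)$ uncoded and keeps $z(t)$. A schedule is thus a pair of nonnegative integer sequences with
\begin{align}
z(t)+y(t)=[z(t-1)+a(t)]^+, \label{eq:dynamics}
\end{align}
where all sequences are zero for $t\le0$. Its total cost is $J(\pi)=CN_2+V(\pi)$, where
\begin{align*}
V(\pi)=\sum_t z(t)+C\sum_t y(t)
\end{align*}
is the \textit{net cost}. Let $\OPT$ be the minimum net cost for the given arrivals.

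\begin{define}
An algorithm is \textit{online} if its decisions in slot $t$ use no arrivals after slot $t$. A randomized online algorithm is \textit{$\gamma$-competitive} for a cost if, on every arrival pattern fixed independently of its random choices, its expected cost is at most $\gamma$ times the minimum cost of a schedule.
\end{define}

The theorems of \cite{hsu} concern the net cost. This is the stronger form, since a ratio $\gamma\ge1$ for $V$ implies the same ratio for $J$.

\section{One-sided and two-sided adversarial traffic}\label{sec:main}

This section assumes the two-sided traffic, which includes the one-sided traffic. Section~\ref{sec:window} defines the algorithms $\pi_k$ and computes their costs. Section~\ref{sec:lower} bounds the cost of an arbitrary schedule, and Section~\ref{sec:random} finishes the proof by averaging. Section~\ref{sec:hsu} then returns to the algorithm of \cite{hsu}.

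\subsection{Window algorithm}\label{sec:window}

For an integer $k\ge0$, let $r_k(t)$ be the largest arrival surplus over a window of at most $k$ slots ending at $t$, and let $H_k$ be its sum over time:
\begin{align*}
r_k(t)=\max_{0\le j\le k}\ \sum_{\tau=t-j+1}^{t}a(\tau),\qquad H_k=\sum_t r_k(t).
\end{align*}
The empty window has surplus zero, so $0=r_0(t)\le r_1(t)\le\cdots$. Each $H_k$ is finite because there are finitely many arrivals. Alg.~\ref{alg:window} uses $r_k(t)$ as its queue length.

\begin{algorithm}[ht]
\small
\ForEach{slot $t=1,2,\ldots$}{
Code as many pairs as possible, and send the rest of $Q_2$ uncoded\;
Send uncoded packets from $Q_1$ until $r_k(t)$ packets remain\;
}
\caption{Window algorithm $\pi_k$.}
\label{alg:window}
\end{algorithm}

\begin{lemma}\label{lem:cost}
Algorithm $\pi_k$ is well defined and online, and $V(\pi_k)=H_k+C(H_{k+1}-H_k)$.
\end{lemma}
\begin{proof}
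A window ending at $t$ is either empty or a window ending at $t-1$ followed by slot $t$. Hence
\begin{align}
r_{k+1}(t)=[r_k(t-1)+a(t)]^+. \label{eq:recursion}
\end{align}
So the nonnegative integers $z(t)=r_k(t)$ and $y(t)=r_{k+1}(t)-r_k(t)$ satisfy Eq.~(\ref{eq:dynamics}). They depend only on arrivals up to slot $t$, and summing them over $t$ gives the cost.
\end{proof}

\subsection{Analysis of an arbitrary schedule}\label{sec:lower}

The next lemma expresses the fact that the surplus of a window must be sent uncoded during the window or still be queued at its end.

\begin{lemma}\label{lem:lower}
Every schedule satisfies $H_k\le\sum_t z(t)+k\sum_t y(t)$ for every integer $k\ge0$. In particular, $H_k\le\OPT$ if $k\le C$.
\end{lemma}
\begin{proof}
Eq.~(\ref{eq:dynamics}) gives $a(\tau)\le z(\tau)-z(\tau-1)+y(\tau)$. Summing over a window that attains $r_k(t)$, and using $y,z\ge0$, we get
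\begin{align*}
r_k(t)\le z(t)+\sum_{\tau=t-k+1}^{t}y(\tau).
\end{align*}
Now sum over $t$. Each $y(\tau)$ is counted $k$ times.
\end{proof}

\subsection{Randomized online scheduling algorithm}\label{sec:random}

Put $m=\lfloor C\rfloor$, $\lambda=1+\frac1C$, and $\theta=\lambda^m-1$. The numbers $p_k=\lambda^k/(\theta C)$, for $0\le k<m$, sum to one. Before slot~1, draw $K$ with $\Pr[K=k]=p_k$, and run $\pi_K$ throughout.

\begin{theorem}\label{thm:main}
Under the two-sided adversarial traffic, for every $C>1$ and every arrival pattern,
\begin{align*}
\E[V(\pi_K)]\le\left(1+\frac{1}{(1+\frac1C)^{\lfloor C\rfloor}-1}\right)\OPT.
\end{align*}
The factor tends to $\frac{e}{e-1}$ as $C\to\infty$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:cost} and $H_k\le H_{k+1}$ give $V(\pi_k)\le C(\lambda H_{k+1}-H_k)$. Therefore
\begin{align*}
\E[V(\pi_K)]\le\frac1\theta\sum_{k=0}^{m-1}\bigl(\lambda^{k+1}H_{k+1}-\lambda^kH_k\bigr)=\frac{\lambda^m}{\theta}H_m=\Bigl(1+\frac1\theta\Bigr)H_m,
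\end{align*}
and $H_m\le\OPT$ by Lemma~\ref{lem:lower}. Finally, $\lambda^m\to e$ as $C\to\infty$.
\end{proof}

This completes the proof of the main theorem. We chose the weights $p_k$ to match \cite{hsu}. Since $\lambda^m<e$, the resulting factor is always larger than $\frac{e}{e-1}$. Exponential weights remove the excess.

\begin{corollary}\label{cor:e}
Let $S$ have density $e^{s/C}/(C(e-1))$ on $[0,C)$. Under the two-sided adversarial traffic, $\pi_{\lfloor S\rfloor}$ is $\frac{e}{e-1}$-competitive for the net cost, for every $C>1$.
\end{corollary}
\begin{proof}
Let $H(s)$ interpolate $H_0,H_1,\ldots$ linearly. The bound of Lemma~\ref{lem:lower} is affine in $k$, so $H(C)\le\OPT$. By Lemma~\ref{lem:cost}, $V(\pi_{\lfloor s\rfloor})\le H(s)+CH'(s)$ for nonintegral $s$. Hence
\[
\E[V(\pi_{\lfloor S\rfloor})]\le\frac1{e-1}\int_0^C\bigl(e^{s/C}H(s)\bigr)'\,ds=\frac{e}{e-1}H(C).\qedhere
\]
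\end{proof}

\subsection{The primal-dual algorithm revisited}\label{sec:hsu}

The guarantee in \cite{hsu} is stated for a particular algorithm, which we now compare with $\pi_K$. That algorithm maintains a stack of numbers, independently of what it transmits. In slot $t$ it pushes $A_1(t)$ zeros, pops $A_2(t)$ entries (or all, if there are fewer), and replaces each remaining entry $x_i<1$ by $\lambda x_i+1/(\theta C)$. Let $x(t)$ be the resulting sum of all entries, including those popped so far, and let
\begin{align*}
R(t)=\lceil x(t)-u\rceil,
\end{align*}
where $u$ is drawn once, uniformly from $[0,1)$. After coding in slot $t$, the relay sends $R(t)-R(t-1)$ uncoded packets from $Q_1$, stopping early if the queue becomes empty.

This is \cite[Alg.~4]{hsu} with the rounding of \cite[Alg.~2]{hsu} written out. Under the one-sided traffic all entries on the stack are equal, so the order of removal is immaterial and it is \cite[Alg.~2]{hsu} itself.

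\begin{corollary}\label{cor:hsu}
Under the two-sided adversarial traffic, the expected net cost of this algorithm is at most $\E[V(\pi_K)]$. It therefore satisfies the bound of Theorem~\ref{thm:main}.
\end{corollary}
\begin{proof}
Let $\bar y(t)$ and $\bar z(t)$ be the expectations of $y(t)$ and $z(t)$ under $\pi_K$. We use the identity $\E\lceil v-u\rceil=v$, valid for every real $v$.

\textit{Transmissions.} Since the newest entries are popped first, the number of stack entries that were pushed in the last $k$ slots obeys Eq.~(\ref{eq:recursion}). It is zero for $k=0$, so it equals $r_k(t)$. After $k$ updates an entry has value $(\lambda^k-1)/\theta$. Thus a stack entry pushed in slot $t-k$ grows in slot $t$ by $p_k$ if $k<m$, and does not grow otherwise. It follows that
\begin{align*}
\E[R(t)-R(t-1)]=x(t)-x(t-1)=\sum_{k<m}p_k\bigl(r_{k+1}(t)-r_k(t)\bigr)=\bar y(t).
\end{align*}
So in expectation at most $\bar y(t)$ packets of $Q_1$ are sent uncoded in slot $t$.

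\textit{Holding.} Let $z(t)$ be the queue length of the rounded algorithm. Put $w(t)=z(t)+R(t)$ and $v(t)=\bar z(t)+x(t)$, so that $w(0)=v(0)=0$. The sending rule, and Eq.~(\ref{eq:dynamics}) averaged over $K$, give respectively
\begin{align*}
w(t)=\max\{w(t-1)+a(t),R(t)\},\qquad v(t)\ge\max\{v(t-1)+a(t),x(t)\}.
\end{align*}
As $a(t)$ is an integer, induction yields $w(t)\le\lceil v(t)-u\rceil$. Taking expectations and subtracting $x(t)$ gives $\E[z(t)]\le\bar z(t)$.
\end{proof}

\begin{remark}\label{rem:offline}
We never needed the value of $\OPT$, but it also follows from Lemma~\ref{lem:lower}. Appendix~\ref{app:offline} shows that $\OPT=H(C)$ and deduces that the two-sided linear program of \cite{hsu} is exact.
\end{remark}

\section{Scheduling both queues}\label{sec:both}

This section is independent of Section~\ref{sec:main}. Packets in both queues may now wait, under online and offline schedules alike, and the objective is the total cost $J$. The ski-rental lower bound concerns the net cost, so it does not rule out a ratio below $\frac{e}{e-1}$ here.

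\subsection{Timeout algorithm}

For an integer $k\ge0$, algorithm $\phi_k$ acts as follows in slot $t$. While both queues are nonempty, it codes the oldest packet of $Q_1$ with the oldest packet of $Q_2$. It then sends uncoded every remaining packet that arrived in slot $t-k$.

\begin{lemma}\label{lem:matching}
Join two packets of opposite queues if their arrival slots differ by at most $k$. The pairs coded by $\phi_k$ form a maximum matching of this graph.
\end{lemma}
\begin{proof}
This is a standard exchange argument, given in Appendix~\ref{app:matching}.
\end{proof}

\begin{theorem}\label{thm:both}
Suppose that both queues may wait and that the number of transmissions per slot is unlimited. Let $S$ have density $1/((C+s)\ln2)$ on $[0,C)$. Then $\phi_{\lfloor S\rfloor}$ is $\frac{1}{\ln2}$-competitive for the total cost.
\end{theorem}
\begin{proof}
Fix a schedule $\pi$ of finite cost. Let $D$ be its number of transmissions, and let $L(s)$ be the number of its coded pairs whose arrival slots differ by more than $s$. The earlier packet of a pair must wait for the later one, so $J(\pi)\ge CD+\int_0^\infty L(s)\,ds$.

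Let $k=\lfloor s\rfloor$. The pairs of $\pi$ not counted by $L(s)$ form a matching of the graph in Lemma~\ref{lem:matching}. Hence $\phi_k$ makes at most $D+L(s)$ transmissions. Under $\phi_k$, at least one queue is empty at the end of every slot. So each transmission carries at most one packet that has waited, and that packet has waited at most $k$ slots. Thus $J(\phi_k)\le(C+s)(D+L(s))$, and
\[
\E[J(\phi_{\lfloor S\rfloor})]\le\frac1{\ln2}\int_0^C\bigl(D+L(s)\bigr)\,ds\le\frac{J(\pi)}{\ln2}.\qedhere
\]
\end{proof}

\subsection{A transmission constraint}

\begin{corollary}
Suppose that both queues may wait and that every schedule is limited to one transmission per slot. Then there is a $\frac1{\ln2}$-competitive online algorithm for the total cost.
\end{corollary}
\begin{proof}
If the $j$-th packet of a flow arrives in slot $t_j$, release it to its queue in slot $b_j=\max\{t_j,b_{j-1}+1\}$, where $b_0=0$. Run the algorithm of Theorem~\ref{thm:both} with the releases as arrivals.

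In each slot some queue starts empty and receives at most one packet, so there is at most one coded transmission. Release slots within a flow are distinct, so only the oldest packet of a queue can reach its timeout. A coded transmission removes the oldest packet of both queues, and if there is none, then at most one queue is nonempty. The algorithm therefore respects the limit.

Any schedule that respects the limit may be assumed to serve each queue in arrival order, since its cost depends only on packet counts. It then sends the $j$-th packet of a flow no earlier than $b_j$, so it is also a schedule for the releases. For this schedule and for our algorithm, passing from releases back to arrivals adds the same nonnegative cost, namely the sum of $b_j-t_j$ over both flows. The ratio of Theorem~\ref{thm:both} is preserved.
\end{proof}

\section{Concluding remarks}

When one flow may wait and transmissions per slot are unlimited, the single sequence $H_k$ gives both the costs of the window algorithms and a lower bound on the cost of every schedule. Hsu's ratio then follows from one telescoping sum.

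When both flows may wait, we have not determined whether $1/\ln2$ is the best ratio for the total cost, nor the ratio of the algorithm of \cite{hsu} in the original system. All our bounds concern a single relay and a fixed arrival pattern. In a line of relays, the arrivals at a relay may depend on its own earlier random choices, and we make no claim about such feedback.

\appendices

\section{Proof of Remark~\ref{rem:offline}}\label{app:offline}

Identify the packets of $Q_1$ with the stack entries of Section~\ref{sec:hsu}, and the pops with packets of $Q_2$. Let $\ell_i\in\{0,1,\ldots,\infty\}$ be the number of slots at whose end packet $i$ is on the stack. Since $r_k(t)$ counts the stack entries pushed in the last $k$ slots, $H_k=\sum_i\min\{\ell_i,k\}$. Interpolating and using Lemma~\ref{lem:lower}, we get
\begin{align*}
\sum_i\min\{\ell_i,C\}=H(C)\le\OPT.
\end{align*}
To attain this value, send packet $i$ uncoded on arrival if $\ell_i>C$, and otherwise code it with the packet that pops it. This schedule misses no coding opportunity. Indeed, when an entry with $\ell_i>C$ is popped, every entry $j$ below it has $\ell_j\ge\ell_i$ and has already been sent. Hence $\OPT=H(C)$.

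The two-sided linear program of \cite{hsu} minimizes $C\sum_i x_i+\sum_{i,t}z_i(t)$ over nonnegative variables, subject to $x_i+z_i(t)\ge1$ whenever $i$ is on the stack at the end of slot $t$. It separates over $i$, and the $i$-th part has value $\min\{\ell_i,C\}$. Its value is therefore $\OPT$.

\section{Proof of Lemma~\ref{lem:matching}}\label{app:matching}

Follow the transmissions of $\phi_k$ in order. By induction, it suffices to show that each one agrees with some maximum matching of the packets not yet sent, future arrivals included. Write $t_f$ for the arrival slot of a packet $f$.

A packet sent uncoded in slot $t$ arrived in slot $t-k$, while every unsent packet of the opposite flow arrives after slot $t$. It therefore has no neighbor.

Suppose next that $f$ and $g$ are coded in slot $t$. They are the earliest unsent packets of their flows, and they are adjacent because both arrived in $[t-k,t]$. Take a maximum matching that does not contain $fg$. If it contains edges $fg'$ and $f'g$, then $t_{g'}\le t_f+k\le t_{f'}+k$, and symmetrically $t_{f'}\le t_{g'}+k$. We may thus replace these two edges by $fg$ and $f'g'$. Otherwise exactly one of its edges meets $\{f,g\}$, and we replace that edge by $fg$.

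\end{document}
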